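\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\prt}{\mathbf{p}}
\newcommand{\smooth}{S_{t,\varepsilon}(\prt)}
\DeclareMathOperator{\tr}{tr}

\title{A Rank-One Proof of the Acyclicity Bound for Smooth Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a Directed Acyclic Graph (DAG) by gradient descent requires a way to keep cycles under control. The \textsc{cosmo} method of Massidda, Landolfi, Cinquini and Bacciu does so by masking the adjacencies with a smooth orientation matrix $\mat S$, whose entries are sigmoids of differences between node priorities. Its main guarantee is the bound $\tr(e^{\mat S})-d\le e^{d\alpha}-1$, where $d$ is the number of nodes and $\alpha$ is the common diagonal entry of $\mat S$. The original proof expands the trace into closed walks and bounds each walk by solving a constrained minimization problem. We give a proof of a few lines that needs neither step. By convexity of the exponential, $\mat S$ lies entrywise below a rank-one matrix with the same diagonal, and for that matrix the bound is an identity.
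\end{abstract}

\section{Introduction}

Directed Acyclic Graphs (DAGs) describe how the variables of a probabilistic or causal model depend on each other, and structure learning aims to recover them from data. Since \textsc{notears}~\citep{zheng}, many methods have measured the cycles of a candidate graph by the trace of a matrix exponential, which they evaluate at every optimization step. \citet{massidda} removed this cost with \textsc{cosmo}, which gives each node a priority and damps the arcs that do not point towards a sufficiently higher one. Two theorems support the method. The first says that, at zero temperature, the parameterization describes exactly the DAGs. The second, which carries the technical work and which we regard as the main theorem, bounds the \textsc{notears} function at every positive temperature, uniformly in the priorities.

We prove the main theorem by comparing two matrices. The smooth orientation matrix applies a sigmoid to the priority differences. If it applied an exponential instead, it would have rank one, and the traces of all its powers would be known. It is therefore enough to place the sigmoid below an exponential that agrees with it at zero.

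\paragraph{Contributions.}
This note contains the following.
\begin{itemize}
\item We prove the acyclicity bound of \citet{massidda}, with the same hypotheses and the same constant (Theorem~\ref{thm:bound}). The proof consists of one two-point convexity inequality and one matrix product, and it has no auxiliary lemmas.
\item We read off from the proof the case of equality and a tight bound for the masked adjacency matrix (Corollary~\ref{cor:tight}).
\item We include a direct proof of their representation theorem (Theorem~\ref{thm:repr}), so that both of their theorems are covered. Here we only streamline their argument.
\end{itemize}

Section~\ref{sec:related} identifies the earlier work behind our argument, and Section~\ref{sec:background} fixes the notation. Section~\ref{sec:method} states the results and explains the idea. The complete proof of the main theorem is Appendix~\ref{app:bound}.

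\section{Related Works}\label{sec:related}

We review the existing proof and the origin of our ingredients. The works below are cited for credit, and none of their results is assumed in our proofs. Table~\ref{tab:comparison} lists the steps that each route to the bound requires.

\begin{table}[ht]
\caption{Steps needed to prove Theorem~\ref{thm:bound}, where $k$ ranges over all walk lengths. The middle row is the natural shortening of the original proof, described in Appendix~\ref{app:related}.}
\label{tab:comparison}
\begin{center}
\begin{tabular}{llc}
\toprule
Proof & Analytic step & Expansion into closed walks\\
\midrule
\citet{massidda} & Constrained minimum in $k$ variables & Yes\\
Same, with Jensen's inequality & Convexity at $k$ points & Yes\\
\textbf{Rank-one comparison} & \textbf{Convexity at two points} & \textbf{No}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Priority-Based Orientations.}
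\citet{yu} orient a graph by applying a ReLU to the differences of a vector on its nodes. \citet{massidda} use a shifted and tempered sigmoid, and Theorems~\ref{thm:repr} and~\ref{thm:bound} below are their Theorems~1 and~2. Our numbering and comparisons refer to their arXiv version of September 2023. \citet{hoang} give an analogous representation of binary DAGs, with an unshifted sigmoid and distinct priorities. We know of no earlier proof of the acyclicity bound other than the original one.

\paragraph{Diagonal Scaling.}
A positive matrix $\mat M$ has weight at most $a^k$ on every closed walk of each length $k$ if and only if $\mat M_{uv}\le a\,q_v/q_u$ for some positive vector $q$. This principle goes back to \citet{afriat} and \citet{fiedler}; see also \citet{engel}. Together with the walk estimate of \citet{massidda}, it implies that a dominating rank-one matrix exists. Our observation is that this matrix can be written down and checked directly, which makes the walk estimate unnecessary. In structure learning, \citet{zhu} use iterated diagonal scalings to bound the spectral radius.

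\paragraph{Exponential Bounds on the Sigmoid.}
Our scalar inequality is a form of the tangent bound for the concave function $\log\sigma$. It is a standard tool of variational inference~\citep{jordan}.

\section{Background}\label{sec:background}

\paragraph{Graphs and Matrices.}
Let $V=\{1,\dots,d\}$. A matrix $\mat W\in\real^{d\times d}$ is the weighted adjacency matrix of the graph on $V$ that has an arc $u\to v$ exactly when $\mat W_{uv}\ne0$. This graph is a DAG if it has no directed cycle, where loops count as cycles. We write $\circ$ for the entrywise product, and inequalities between matrices are also entrywise.

\paragraph{Acyclicity Function.}
The \textsc{notears} function is
\begin{equation}\label{eq:h}
h(\mat A)=\tr(e^{\mat A})-d=\sum_{k\ge1}\frac{\tr(\mat A^k)}{k!}.
\end{equation}
For signed weights $\mat W$, one evaluates it at $\mat W\circ\mat W$. Matrix products and traces only add and multiply entries, so $0\le\mat A\le\mat B$ gives $\tr(\mat A^k)\le\tr(\mat B^k)$ for every $k$. Hence
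\begin{equation}\label{eq:mono}
0\le\mat A\le\mat B\quad\Longrightarrow\quad h(\mat A)\le h(\mat B).
\end{equation}

\section{Bounding Smooth Orientations with a Rank-One Matrix}\label{sec:method}

Subsection~\ref{sub:zero} recalls the parameterization and its zero-temperature limit. Subsection~\ref{sub:positive} treats positive temperatures and uses only Definition~\ref{def:smooth} from the former.

\subsection{Orientations at Zero Temperature}\label{sub:zero}

Let $\sigma(x)=1/(1+e^{-x})$ be the sigmoid.

\begin{definition}[Smooth Orientation Matrix; \citealp{massidda}]\label{def:smooth}
For priorities $\prt\in\real^d$, a threshold $\varepsilon>0$ and a temperature $t>0$, the matrix $\smooth\in\real^{d\times d}$ has entries
\[
\smooth_{uv}=\sigma\!\left(\frac{\prt_v-\prt_u-\varepsilon}{t}\right),\qquad u,v\in V.
\]
\end{definition}

As the temperature vanishes, an arc survives only if the priority rises by at least $\varepsilon$ along it. This rules out cycles and still leaves room for every DAG.

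\begin{theorem}[\citealp{massidda}]\label{thm:repr}
Fix $\varepsilon>0$. The graph of $\mat W\in\real^{d\times d}$ is a DAG if and only if
\[
\mat W=\mat H\circ\lim_{t\to0^+}\smooth
\]
for some $\mat H\in\real^{d\times d}$ and $\prt\in\real^d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:repr}.
\end{proof}

\subsection{Orientations at Positive Temperature}\label{sub:positive}

For $t>0$, every entry of $\smooth$ is positive, so its graph contains all possible cycles. The main theorem bounds their total contribution by a quantity that decreases to zero with the temperature.

\begin{theorem}[\citealp{massidda}]\label{thm:bound}
For all $\prt\in\real^d$, $\varepsilon>0$ and $t>0$,
\[
h(\smooth)\le e^{d\alpha}-1,\qquad\text{where }\alpha=\sigma(-\varepsilon/t).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

\paragraph{Choice of the Rank-One Matrix.}
For any real $c$, the matrix with entries $\alpha e^{c(\prt_v-\prt_u)}$ has rank one and trace $d\alpha$, so $h$ takes exactly the value $e^{d\alpha}-1$ on it. We thus look for $c$ such that $\sigma((x-\varepsilon)/t)\le\alpha e^{cx}$ for all $x$. The two sides agree at $x=0$, so their slopes must agree there too. This forces $c=(1-\alpha)/t$, and the proof checks that this choice works.

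\paragraph{Tightness and Adjacencies.}
The comparison is an equality when all priorities coincide. Constant priorities are therefore the worst case, both for the orientation and for the masked matrix that \textsc{cosmo} fits to the data.

\begin{corollary}\label{cor:tight}
Equality holds in Theorem~\ref{thm:bound} if and only if $\prt$ is constant. Moreover, for every $\mat H\in\real^{d\times d}$, the matrix $\mat W=\mat H\circ\smooth$ satisfies
\[
h(\mat W\circ\mat W)\le h(\alpha^2\,\mat H\circ\mat H),
\]
with equality when $\prt$ is constant.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\section{Conclusion}

The acyclicity bound of \textsc{cosmo} holds because a smooth orientation lies below a rank-one matrix with the same diagonal. Checking this takes one application of the convexity of the exponential, after which the bound is an exact computation. The same comparison shows that the bound cannot be improved without restricting the priorities.

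\appendix

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:repr}}\label{app:repr}

\paragraph{Theorem~\ref{thm:repr}.}
\emph{Fix $\varepsilon>0$. The graph of $\mat W\in\real^{d\times d}$ is a DAG if and only if $\mat W=\mat H\circ\lim_{t\to0^+}\smooth$ for some $\mat H\in\real^{d\times d}$ and $\prt\in\real^d$.}

\begin{proof}
The $(u,v)$ entry of the limit is $0$, $1/2$ or $1$, according as $\prt_v-\prt_u$ is less than, equal to or greater than $\varepsilon$. If $\mat W$ has the stated form, the priority thus increases strictly along every arc, and there is no cycle.

Conversely, given a DAG, let $\prt_v$ be $2\varepsilon$ times the number of vertices that reach $v$, including $v$ itself. For an arc $u\to v$, every vertex that reaches $u$ also reaches $v$, while $v$ does not reach $u$. Hence $\prt_v-\prt_u\ge2\varepsilon$. The limit equals $1$ on every arc, so we can take $\mat H=\mat W$.
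\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\paragraph{Theorem~\ref{thm:bound}.}
\emph{For all $\prt\in\real^d$, $\varepsilon>0$ and $t>0$, we have $h(\smooth)\le e^{d\alpha}-1$, where $\alpha=\sigma(-\varepsilon/t)$.}

\begin{proof}
Write $\mat S=\smooth$ and $q_u=e^{(1-\alpha)\prt_u/t}$, and note that $0<\alpha<1$ and $\alpha e^{\varepsilon/t}=1-\alpha$. For $y=(\prt_u-\prt_v)/t$, convexity of the exponential gives $\alpha e^0+(1-\alpha)e^y\ge e^{(1-\alpha)y}$. Therefore
\begin{equation}\label{eq:dom}
0<\mat S_{uv}
=\frac{1}{1+e^{\varepsilon/t}e^{y}}
=\frac{\alpha}{\alpha+(1-\alpha)e^{y}}
\le\alpha\,\frac{q_v}{q_u}
=:\mat R_{uv}.
\end{equation}
Since $\mat R_{uw}\mat R_{wv}=\alpha\mat R_{uv}$, we have $\mat R^2=d\alpha\,\mat R$. As $\tr(\mat R)=d\alpha$, it follows that $\tr(\mat R^k)=(d\alpha)^k$ for all $k\ge1$. By \eqref{eq:mono} and \eqref{eq:h},
\[
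h(\mat S)\le h(\mat R)=\sum_{k\ge1}\frac{(d\alpha)^k}{k!}=e^{d\alpha}-1.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}\label{app:tight}

\paragraph{Corollary~\ref{cor:tight}.}
\emph{Equality holds in Theorem~\ref{thm:bound} if and only if $\prt$ is constant. Moreover, $\mat W=\mat H\circ\smooth$ satisfies $h(\mat W\circ\mat W)\le h(\alpha^2\,\mat H\circ\mat H)$ for every $\mat H\in\real^{d\times d}$, with equality when $\prt$ is constant.}

\begin{proof}
We keep the notation of Appendix~\ref{app:bound}. If $\prt$ is constant, all entries of $\mat S$ and $\mat R$ equal $\alpha$, and both bounds are equalities. If $\prt_u\ne\prt_v$, strict convexity gives $\mat S_{uv}<\mat R_{uv}$ in \eqref{eq:dom}. Then $\mat S_{uv}\mat S_{vu}<\mat R_{uv}\mat R_{vu}$, so $\tr(\mat S^2)<\tr(\mat R^2)$. Comparing the series \eqref{eq:h} term by term yields $h(\mat S)<h(\mat R)$.

For the second bound, let $\mat D=\operatorname{diag}(q_1^2,\dots,q_d^2)$. Squaring \eqref{eq:dom} and multiplying by $(\mat H_{uv})^2$ gives
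\[
0\le\mat W\circ\mat W\le\mat D^{-1}(\alpha^2\,\mat H\circ\mat H)\,\mat D.
\]
Now apply \eqref{eq:mono}. Similar matrices have powers with equal traces, and hence the same value of $h$.
\end{proof}

\section{Detailed Comparison with Related Works}\label{app:related}

\subsection{Comparison with the Closed-Walk Proof}

\citet[Appendix~B]{massidda} proceed in four steps. They expand $\tr(\mat S^k)$ as a sum over closed walks of length $k$. They show that the priority increments along such a walk sum to zero (their Lemma~3). They prove that a product of $k$ shifted sigmoids with zero-sum arguments is at most $\alpha^k$ (their Lemma~2), by taking logarithms, eliminating one variable and locating the stationary point of a convex function. Finally, they count the $d^k$ walks and sum the series.

The third step can be shortened by verifying that $\log\sigma$ is concave and applying Jensen's inequality to the $k$ increments. The expansion, the zero-sum identity and the count remain in that version. Our proof rests on the same underlying convexity, but uses it on a single entry, before any matrices are multiplied. The one identity $\mat R^2=d\alpha\,\mat R$ then replaces all three of those steps.

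\subsection{Comparison with Spectral Radius Bounds}

\citet[Lemma~2]{zhu} pass from a bound $\delta$ on the spectral radius to $h\le d(e^\delta-1)$. For constant priorities the spectral radius of $\mat S$ is $d\alpha$, so the best uniform estimate available from that inequality is $d(e^{d\alpha}-1)$. The entrywise comparison avoids the extra factor $d$, because $\mat R$ has only one nonzero eigenvalue.

\end{document}
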